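# A short proof of the sample complexity of continuous-variable tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mele et al. proved that tomography of $n$-mode pure states with energy $E$ per mode takes about $(E/\varepsilon^2)^n$ copies, where $\varepsilon$ is the trace-distance error. We give a short, self-contained proof of this theorem, for every moment constraint and every failure probability. The lower and the upper bound both follow from one estimate on the symmetric subspace, which is a geometric series. The proof uses no nets, entropy inequalities or representation theory. It also improves the explicit bounds, so that they match even for a fixed number of modes. The same estimate recovers the bounds of Mele et al. for mixed states.

## I. Introduction

Quantum state tomography turns copies of an unknown state into a classical description of it. Given $N$ copies of $\rho$, an algorithm must return a state within trace distance $\varepsilon$ of $\rho$, with probability at least $1-\delta$. The least $N$ for which this is possible on a class of states is the *sample complexity* of the class. For pure states in dimension $D$, and small constant $\delta$, it is of order $D/\varepsilon^2$ [1–3].

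Continuous-variable (CV) systems behave very differently. The main theorem of Mele et al. [4, Theorem 1] shows that, under an energy constraint, the exponent of $1/\varepsilon$ grows linearly with the number of modes. They call this the 'extreme inefficiency' of CV tomography; see [5] for a review. Here we show that the theorem has an elementary proof.

### Energy-constrained states

Let $\hat N$ be the total photon number of $n$ modes, and fix $E>0$ and $k\ge1$. We call a state $\rho$ *admissible* if

$$
\mathrm{Tr}[\hat N^k\rho]\le (nE)^k .
$$

The energy constraint is the case $k=1$, with energy counted from that of the vacuum. For $t\in(0,1]$, let $\mathcal H_t$ be the span of the Fock states with at most $m=\lfloor nE\,t^{-1/k}\rfloor$ photons, and put

$$
d(t):=\dim\mathcal H_t-1=\binom{n+m}{n}-1 .
$$

The bounds $(a/b)^b\le\binom ab\le(ea/b)^b$ give

$$
\big(Et^{-1/k}\big)^n\le(1+m/n)^n\le d(t)+1\le e^n\big(1+Et^{-1/k}\big)^n. \tag{1}
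$$

**Theorem 1 (Tomography of moment-constrained pure states).** *Let $\varepsilon,\delta\in(0,1)$. The sample complexity $N_{\rm pure}$ of admissible pure states satisfies*

$$
\frac{d(36\varepsilon^2)\ln4-\ln\frac1{1-\delta}}{36\,\varepsilon^2}\;\le\;N_{\rm pure}\;\le\;\left\lceil\frac{4}{\varepsilon^2}\Big(d(\varepsilon^2/2)\ln2+\ln\frac1\delta\Big)\right\rceil, \tag{2}
$$

*where the lower bound assumes $\varepsilon\le1/6$. The algorithm attaining the upper bound outputs a pure state.*

Fix $\delta$, and let $\varepsilon\le1/6$. Once $E/\varepsilon^{2/k}$ exceeds a constant, (1) turns (2) into

$$
N_{\rm pure}=\varepsilon^{-2}\left[\Theta\!\left(E/\varepsilon^{2/k}\right)\right]^n,
$$

with constants depending only on $\delta$. This is the scaling established in [4]. The prefactor $\varepsilon^{-2}$ is suppressed in the asymptotic statement there; it appears in the explicit upper bound, but not in the explicit lower bound. In the Supplemental Material (SM) we check that (2) implies both explicit bounds.

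Theorem 1 is proved in full in the Methods. The same lemmas give the companion result [4, Theorem 2], which we prove in the SM.

**Theorem 2 (Tomography of moment-constrained mixed states).** *Let $\varepsilon,\delta\in(0,1)$, and put $h=\lfloor d(16\varepsilon)/2\rfloor$, $r=d(\varepsilon/5)+1$ and $D=d(\varepsilon^2/25)+1$. The sample complexity $N_{\rm mixed}$ of all admissible states satisfies*

$$
\frac{h^2\ln4-\ln\frac1{1-\delta}}{16\,\varepsilon}\;\le\;N_{\rm mixed}\;\le\;2\left\lceil\frac{50}{\varepsilon^2}\Big(rD\ln2+\ln\frac1\delta\Big)\right\rceil, \tag{3}
$$

*where the lower bound assumes $\varepsilon\le1/16$.*

For large $E/\varepsilon^{1/k}$, Eq. (1) gives $h^2=[\Theta(E/\varepsilon^{1/k})]^{2n}$ and $rD=[\Theta(E/\varepsilon^{3/(2k)})]^{2n}$, as in [4].

### One estimate for both bounds

The proof of Theorem 1 in [4] consists of two separate arguments. The lower bound builds a packing through a sequence of covering lemmas. It then applies Fano's inequality, Holevo's bound and the extremality of thermal states. The upper bound truncates the state and invokes the analysis of Keyl's algorithm [6], which rests on Schur–Weyl duality. Two Chernoff arguments control the discarded copies and the failure probability.

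Known qudit results shorten only the upper bound. Keyl's algorithm can be replaced by that of [2], or by Hayashi's measurement [1] with the tail bound of [7, Proposition 1.4]. The short qudit lower bound of [3], however, averages over all pure states of the space, and a typical state of the relevant space $\mathcal H_t$ is not admissible. For one mode, the asymptotic minimax rate was found earlier in [8], through local asymptotic equivalence with a Gaussian model.

We replace both arguments by one observation. For a pure state $\chi$ of $\mathbb C^{d+1}$, let $W=(\mathbb 1+\chi)/2$. On the symmetric subspace, $W^{\otimes N}$ has trace at most $2^d$, *whatever the value of $N$*. Taking $\chi$ to be the vacuum bounds the success probability of every algorithm. Taking $\chi$ to be the truncated unknown state bounds the failure probability of Hayashi's measurement.

The surrounding ideas are not ours. The photon-number cutoff, and the choice of hard states close to the vacuum, come from [4]. Bounding a guessing probability by the trace of a dominating operator is standard [9], and related bounds for continuous parameters appear in [10, 11]. With $W=\mathbb 1$, our operator inequality is the one behind the postselection technique [12]. Our contribution is the choice of the weight and its use in both directions.

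## II. Discussion

The proof shows where the extreme inefficiency comes from. Every admissible pure state is within distance $\sqrt t$ of a state in $\mathcal H_t$. Conversely, every pure state in $\mathcal H_t$ within distance $\sqrt t$ of the vacuum is admissible. For $t$ a suitable multiple of $\varepsilon^2$, learning this small ball is as hard, up to a constant, as learning all of $\mathcal H_t$.

We also obtain a strong converse. By Eq. (7) below, any algorithm using fewer than $d(36\varepsilon^2)/(36\varepsilon^2)$ copies has a worst-case success probability that is exponentially small in $d(36\varepsilon^2)$.

As in [4], the algorithms use collective measurements, and the bounds for mixed states do not match. The results of [4] on Gaussian and $t$-doped states are separate, and we do not treat them.

## III. Methods

### A. Notation and basics

We write $\psi=|\psi\rangle\langle\psi|$ and $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. For pure states, $d_{\rm tr}(\psi,\chi)^2=1-|\langle\psi|\chi\rangle|^2$.

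The symmetric subspace of $(\mathbb C^{d+1})^{\otimes N}$ has the orthonormal basis of occupation vectors $|a\rangle$, where $a_0+\dots+a_d=N$. We denote its projector by $S_N$, and the Haar probability measure on pure states by $d\phi$. We need two textbook facts [13]:

$$
\Pr_\phi\big[d_{\rm tr}(\phi,\chi)\le R\big]=R^{2d}\qquad(0<R\le1), \tag{4}
$$

$$
c_N\int\phi^{\otimes N}\,d\phi=S_N\qquad\text{for some }c_N>0. \tag{5}
$$

To see them, write $|\phi\rangle=g/\|g\|$ with $g$ a standard complex Gaussian vector. The squared moduli of the coordinates of $|\phi\rangle$ are uniform on a $d$-dimensional simplex. For $\chi$ a basis state, the event in (4) is this simplex shrunk by the factor $R^2$ towards a vertex. For (5), we have $\langle a|g^{\otimes N}\rangle=\sqrt{N!/a!}\,g^a$ and $\mathbb E[g^a\bar g^{\,b}]=a!\,\delta_{ab}$ in multi-index notation. Hence $\mathbb E\,|g\rangle\langle g|^{\otimes N}=N!\,S_N$, and $\|g\|$ is independent of $\phi$.

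### B. Effective dimension of moment-constrained states

Let $\Pi_t$ be the projector onto $\mathcal H_t$, and let $|0\rangle$ be the vacuum. The observable $\hat N^k$ vanishes on the vacuum. It is at most $(nE)^k/t$ on $\mathcal H_t$, and larger than this on the orthogonal complement. Therefore:

**(a)** Every admissible state satisfies $\mathrm{Tr}[\Pi_t\rho]\ge1-t$.

**(b)** Every state on $\mathcal H_t$ with $\langle0|\rho|0\rangle\ge1-t$ is admissible.

We use nothing else about CV systems.

### C. A weight on the symmetric subspace

For a pure state $\chi$ of $\mathbb C^{d+1}$, let $W_\chi:=(\mathbb 1+\chi)/2$, so that $W_\chi^{-1}=2\cdot\mathbb 1-\chi$. If $\psi$ is pure and $u=d_{\rm tr}(\psi,\chi)^2$, then

$$
\langle\psi|W_\chi|\psi\rangle=1-\frac u2,\qquad\langle\psi|W_\chi^{-1}|\psi\rangle=1+u. \tag{6}
$$

**Lemma 3 (Trace of the weight).** *For every $N\ge0$, we have $\mathrm{Tr}[S_NW_\chi^{\otimes N}]\le2^d$.*

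*Proof.* Choose an orthonormal basis whose zeroth vector is $|\chi\rangle$. Then $|a\rangle$ is an eigenvector of $W_\chi^{\otimes N}$ with eigenvalue $2^{-(a_1+\dots+a_d)}$. Since $a_1,\dots,a_d$ determine $a_0$, the trace is at most $\big(\sum_{j\ge0}2^{-j}\big)^d=2^d$. ∎

### D. Sample complexity lower bound

For states close to a fixed one, measuring $N$ copies improves on a blind guess by a limited factor.

**Lemma 4 (Measuring versus guessing).** *Let $x$ have law $\mu$, and let $\psi_x$ be pure states of $\mathbb C^{d+1}$ with $d_{\rm tr}(\psi_x,\chi)^2\le s$. Measure $\psi_x^{\otimes N}$ with any POVM $M$. Suppose that each outcome $y$ specifies a set $G_y$ with $\mu(G_y)\le\beta$. Then*

$$
\Pr[x\in G_y]\le2^d\,e^{Ns}\beta .
$$

*Proof.* The Cauchy–Schwarz inequality and (6) give $\psi_x\le\langle\psi_x|W_\chi^{-1}|\psi_x\rangle\,W_\chi\le e^sW_\chi$. Taking tensor powers and compressing by $S_N$, we get $\psi_x^{\otimes N}\le e^{Ns}\,T$, where $T:=S_NW_\chi^{\otimes N}S_N$. Hence

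$$
\Pr[x\in G_y]\le e^{Ns}\int\mu(G_y)\,\mathrm{Tr}[T\,M(dy)]\le e^{Ns}\beta\,\mathrm{Tr}\,T,
$$

and Lemma 3 applies. ∎

*Proof of the lower bound in Theorem 1.* Let $s=36\varepsilon^2$ and $d=d(s)$. Draw $\psi$ from the Haar measure on $\mathcal H_s$, conditioned to lie within distance $6\varepsilon$ of the vacuum. By (b), $\psi$ is admissible.

For an output $\sigma$, pure or mixed, let $G_\sigma$ be the set of such $\psi$ within distance $\varepsilon$ of $\sigma$. This set lies within distance $2\varepsilon$ of any one of its members. By (4), its probability is at most $(2\varepsilon)^{2d}/(6\varepsilon)^{2d}=9^{-d}$. Lemma 4 now gives

$$
1-\delta\le(2/9)^d\,e^{36\varepsilon^2N}\le4^{-d}\,e^{36\varepsilon^2N}. \tag{7}
$$

Taking logarithms proves the bound. ∎

### E. Sample complexity upper bound

Let $\Pi$ be a projector of rank $d+1$ on any Hilbert space. Consider the following algorithm.

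1. Measure $\{\Pi,\mathbb 1-\Pi\}$ on each of the $N$ copies. Keep the $K$ copies with outcome $\Pi$.
2. Measure these copies with Hayashi's POVM $c_K\,\phi^{\otimes K}d\phi$, where $\phi$ ranges over pure states in the range of $\Pi$. Output $\phi$.

By (5), step 2 is a measurement on the symmetric subspace, which contains the kept copies of a pure input. If $K=0$, the output is Haar random.

**Lemma 5 (Learning inside a subspace).** *For every pure input $\psi$ and every $s>0$,*

$$
\Pr\big[\,|\langle\phi|\psi\rangle|^2<\langle\psi|\Pi|\psi\rangle-s\,\big]\le2^d\,e^{-Ns/2}.
$$

*Proof.* Put $p=\langle\psi|\Pi|\psi\rangle$. We may assume $p>s$, since otherwise the event is empty. The number $K$ is binomial with parameters $N$ and $p$, and each kept copy is in the state $|\chi\rangle=\Pi|\psi\rangle/\sqrt p$.

Let $u=d_{\rm tr}(\phi,\chi)^2$. Then $|\langle\phi|\psi\rangle|^2=p(1-u)$, so the event in question is $u>s/p$. We have

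$$
\begin{aligned}
\Pr[u>s/p\mid K]&=c_K\int_{u>s/p}(1-u)^K\,d\phi\\
&\overset{\text{(i)}}{\le}\Big(1-\frac s{2p}\Big)^{K}c_K\int\Big(1-\frac u2\Big)^K d\phi\\
&\overset{\text{(ii)}}{=}\Big(1-\frac s{2p}\Big)^{K}\,\mathrm{Tr}[S_KW_\chi^{\otimes K}].
\end{aligned}
$$

Step (i) uses $1-u\le(1-u/2)^2$, and step (ii) uses (5) and (6). The trace is at most $2^d$ by Lemma 3. Finally, $\mathbb E\big(1-\frac s{2p}\big)^K=(1-s/2)^N\le e^{-Ns/2}$. ∎

*Proof of the upper bound in Theorem 1.* Apply Lemma 5 with $s=\varepsilon^2/2$ and $\Pi=\Pi_s$. By (a), $\langle\psi|\Pi|\psi\rangle-s\ge1-\varepsilon^2$. Thus

$$
\Pr[d_{\rm tr}(\phi,\psi)>\varepsilon]\le2^{d(\varepsilon^2/2)}\,e^{-N\varepsilon^2/4},
$$

which is at most $\delta$ when $N$ is the right-hand side of (2). ∎

This completes the proof of Theorem 1.

---

# Supplemental material

## S1. Comparison with the explicit bounds of Mele et al.

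**Lower bound.** The construction in [4] applies for $\varepsilon\le1/12$. It gives $N_{\rm pure}\ge B$, where

$$
B=\frac{2(1-\delta)x^n-(1-\delta)\log_2(32\pi)-H_2(\delta)}{n\,g(E)},\qquad x=\frac{E}{(12\varepsilon)^{2/k}}-\frac1n .
$$

Here $H_2$ is the binary entropy and $g(E)=(E+1)\log_2(E+1)-E\log_2E$.

Suppose $B>0$. Then $x>1$, and so $E\ge144\varepsilon^2$. The function $g$ is increasing and concave, with $g(0)=0$ and $g(1)=2$. Hence $g(E)\ge288\varepsilon^2$. By (1), $d(36\varepsilon^2)\ge(1+x)^n-1\ge x^n$. Since $H_2(\delta)\ge(1-\delta)\log_2\frac1{1-\delta}$, we obtain

$$
B\le\frac{2\,d(36\varepsilon^2)-\log_2\frac1{1-\delta}}{288\,\varepsilon^2}.
$$

This is the left-hand side of (2) divided by $8\ln2$.

**Upper bound.** The algorithm in [4] uses $\lceil2^{21}d_{\rm eff}\,\varepsilon^{-2}\log(4/\delta)\rceil$ copies, where $d_{\rm eff}$ is the dimension at its photon-number cutoff $\lceil nE/(\varepsilon/2)^{2/k}\rceil$. Since $d_{\rm eff}>d(\varepsilon^2/2)$, the right-hand side of (2) is smaller. (The closed-form estimate of $d_{\rm eff}$ in [4] is printed with $\varepsilon$ in place of $\varepsilon/2$. This affects only the constant inside the $n$-th power.)

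## S2. Tomography of moment-constrained mixed states

We prove Theorem 2 by applying Lemmas 4 and 5 to purifications. As in [4], the lower bound compares volumes of trace-norm balls, and the upper bound uses two cutoffs.

### A. Lower bound for mixed state tomography

Let $s=16\varepsilon$, and assume $h\ge1$, as otherwise there is nothing to prove. Identify the span of $2h$ non-vacuum Fock states of $\mathcal H_s$ with $\mathbb C^h\oplus\mathbb C^h$.

Draw $Z\in\mathbb C^{h\times h}$ uniformly from the ball $\|Z\|_1\le8\varepsilon$. With the polar decomposition $Z=U|Z|$, set

$$
F=\begin{pmatrix}U|Z|^{1/2}\\ |Z|^{1/2}\end{pmatrix},\qquad\rho_Z=\big(1-2\|Z\|_1\big)\,|0\rangle\langle0|+FF^\dagger .
$$

Since $\mathrm{Tr}[FF^\dagger]=2\|Z\|_1\le s$, this is an admissible state by (b). The upper-right block of $FF^\dagger$ is $Z$. The purifications

$$
|\psi_Z\rangle=\sqrt{1-2\|Z\|_1}\;|0\rangle|0\rangle+\sum_{j=1}^hF|j\rangle\otimes|j\rangle
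$$

lie in a fixed space of dimension $2h^2+1$, at squared distance at most $s$ from $|0\rangle|0\rangle$. Any measurement on $\rho_Z^{\otimes N}$ is also a measurement on $\psi_Z^{\otimes N}$.

If $d_{\rm tr}(\sigma,\rho_Z)\le\varepsilon$, then $Z$ is within $2\varepsilon$, in trace norm, of the corresponding block of $\sigma$. The real dimension is $2h^2$, so for fixed $\sigma$ this event has probability at most $4^{-2h^2}$. Lemma 4 gives

$$
1-\delta\le2^{2h^2}e^{16\varepsilon N}\,4^{-2h^2}=4^{-h^2}e^{16\varepsilon N},
$$

which is the lower bound in (3). ∎

### B. Upper bound for mixed state tomography

Following [7], we reduce to pure states with the random purification channel of [14]. For completeness we include the construction of [15].

**Lemma S1 (Random purification [14, 15]).** *Let $A\cong B$ be finite-dimensional. There is a channel that maps $\rho^{\otimes N}$, for every state $\rho$ on $A$, to a mixture of states $\psi^{\otimes N}$ in which each $\psi$ purifies $\rho$ on $AB$.*

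*Proof.* Let $|\Gamma_U\rangle=\sum_i|i\rangle\otimes U|i\rangle$ and $\Omega=\int|\Gamma_U\rangle\langle\Gamma_U|^{\otimes N}dU$, with $U$ a Haar-random unitary. Since $\mathrm{Tr}_{B^N}\Omega=\mathbb 1$, the map $X\mapsto\sqrt\Omega\,(X\otimes\mathbb 1)\sqrt\Omega$ is a channel.

For unitary $V$ we have $(V\otimes\mathbb 1)|\Gamma_U\rangle=|\Gamma_{UV^{\mathsf T}}\rangle$, so $\Omega$ commutes with $V^{\otimes N}\otimes\mathbb 1$. Taking $V=\rho^{i\theta}$ for all real $\theta$ shows that $\Omega$ commutes with $\rho^{\otimes N}\otimes\mathbb 1$ when $\rho>0$. By continuity, this holds for every $\rho$. The output on $\rho^{\otimes N}$ is therefore

$$
\big(\sqrt\rho^{\,\otimes N}\otimes\mathbb 1\big)\,\Omega\,\big(\sqrt\rho^{\,\otimes N}\otimes\mathbb 1\big)=\int\psi_U^{\otimes N}\,dU,
$$

where $|\psi_U\rangle=(\sqrt\rho\otimes\mathbb 1)|\Gamma_U\rangle$ purifies $\rho$. ∎

*Proof of the upper bound in Theorem 2.* Put $\eta=\varepsilon/5$, $P=\Pi_\eta$ and $\Pi=\Pi_{\eta^2}$. Then $P\le\Pi$, and their ranks are $r$ and $D$. Let $2L$ be the right-hand side of (3). The algorithm acts on $2L$ copies as follows.

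1. Map each copy to $\rho'=\Pi\rho\Pi+\mathrm{Tr}[(\mathbb 1-\Pi)\rho]\,|0\rangle\langle0|$. Apply Lemma S1 to obtain $2L$ copies of a purification $\psi$ of $\rho'$.
2. On $L$ copies, run the algorithm of Lemma 5 with the projector $P\otimes\mathbb 1$, obtaining $\xi$. Let $Q$ be the projector onto the support of $\mathrm{Tr}_A\,\xi$. Its rank is at most $r$.
3. On the other $L$ copies, run it with the projector $\mathbb 1\otimes Q$, obtaining $\phi$. Output $\mathrm{Tr}_B\,\phi$.

Condition on $\psi$, and put $q=\langle\psi|\mathbb 1\otimes Q|\psi\rangle$. By (a), $\mathrm{Tr}[P\rho']\ge1-\eta$. Both projectors used have rank at most $rD$. Lemma 5 with $s=\eta^2$ therefore shows that, except with probability $2^{rD}e^{-L\eta^2/2}\le\delta$,

$$
|\langle\xi|\psi\rangle|^2\ge1-\eta-\eta^2,\qquad|\langle\phi|\psi\rangle|^2\ge q-\eta^2. \tag{S1}
$$

Assume (S1). As $|\xi\rangle$ lies in the range of $\mathbb 1\otimes Q$, we get $q\ge1-2\eta\ge3/5$. With $|\chi\rangle=(\mathbb 1\otimes Q)|\psi\rangle/\sqrt q$, there are three errors to bound.

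- We have $\rho-\Pi\rho\Pi=(\mathbb 1-\Pi)\rho+\Pi\rho(\mathbb 1-\Pi)$. By Cauchy–Schwarz and (a), each term has trace norm at most $\eta$. Thus $d_{\rm tr}(\rho,\rho')\le\eta+\eta^2/2\le3\eta/2$.
- Tracing out $B$ removes the cross terms between $Q$ and $\mathbb 1-Q$. Hence $\rho'=q\,\mathrm{Tr}_B\,\chi+(1-q)\,\omega$ for some state $\omega$, and $d_{\rm tr}(\rho',\mathrm{Tr}_B\,\chi)\le1-q\le2\eta$.
- By (S1), $d_{\rm tr}(\mathrm{Tr}_B\,\chi,\mathrm{Tr}_B\,\phi)\le d_{\rm tr}(\chi,\phi)\le\eta/\sqrt q\le3\eta/2$.

Their sum is at most $5\eta=\varepsilon$. ∎
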